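\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bf Private $k$-Median Clustering via HST Initialization:\\ A Short Proof by Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Private local search spends privacy budget on every swap, so good initial centers reduce both its running time and its error. For $k$-median in an $n$-point metric of diameter $\Delta$, Fan, Li and Li proposed to find these centers by a greedy search on a random hierarchically well-separated tree (HST). Their main theorem gives $\epsilon$-differential privacy and cost $6\,\OPT+O(\epsilon^{-1}k^2\Delta\log n\log\log n)$ after $O(k\log\log n)$ swaps. We give a short proof of this guarantee. One matching argument handles both phases of the search, with or without noise, and lowers its approximation factor on the tree from $10$ to $4$. The original proof leaves the randomness of the tree out of its failure probability. Counting all randomness, we obtain the bound in expectation and with probability $1-1/\mathrm{polylog}(n)$ from one tree. Repeating the initialization gives the full probability $1-1/\mathrm{poly}(n)$, with the same privacy, error bound and number of swaps.
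\end{abstract}

\section{Introduction}

In $k$-median clustering, one chooses $k$ centers so that the total distance from the data points to their nearest centers is small. An algorithm that must protect individual data points cannot have a purely multiplicative guarantee. Its output $F$ is therefore judged by a bound of the form
\[
\cost(F)\le \gamma\,\OPT+\xi ,
\]
with \emph{multiplicative error} $\gamma$ and \emph{additive error} $\xi$. We consider general metric spaces with $n$ points and diameter $\Delta$. A basic algorithm in this setting is local search, which exchanges one center at a time \citep{arya}.

\medskip\noindent\textbf{Greedy choice of centers.}
Every finite metric embeds into a random hierarchically well-separated tree (HST) with expected distortion $O(\log n)$ \citep{frt}, a result that builds on \citet{bartal}. \citet{fll} initialize local search by choosing $k$ high-scoring subtrees of an HST and descending greedily in each. They analyze the two phases separately, through an intermediate optimization problem, and then redo both analyses for noisy scores. With exact counts, other greedy rules solve $k$-median on such trees optimally \citep{clnss,draganov}.

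The argument closest to ours is the analysis of the recursive greedy algorithm of \citet{mp}, which descends through overlapping balls. \citet{dhs} show that a Euclidean variant tolerates score errors $\theta$ at additive cost $O(k\theta)$, and \citet{ds} simplify the algorithm. From this line of work we take the idea of charging to disjoint regions that lie on the algorithm's descent paths and avoid the optimal centers. In a tree the descent paths are already disjoint, and the charging reduces to a count.

\medskip\noindent\textbf{Clustering under privacy.}
\citet{glmrt} made local search private, with $\gamma=6$ and $\xi=O(\epsilon^{-1}k^2\Delta\log^2 n)$ after $O(k\log n)$ swaps. The main theorem of \citet[Theorem~4.3]{fll} replaces a factor $\log n$ by $\log\log n$ in both the additive error and the number of swaps. Independently, \citet{celmmssv} ran a dynamic program on a noisy quadtree for Euclidean data. Later, \citet{gkkms} reached $\xi=O(\epsilon^{-1}k\Delta\log n)$ for $\epsilon<1$, with an unspecified constant $\gamma$. Their algorithm combines subsampling, a bicriteria solution, synthetic data and a non-private solver. Our aim is a simple proof for HST initialization, not a new record for the error.

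\medskip\noindent\textbf{Our contributions} are the following.
\begin{itemize}
\item One deterministic lemma (Lemma~\ref{lem:main}) replaces the four search lemmas of \citet{fll}. It improves the factor in the tree metric from $10$ to $4$, and removes a factor $\log n$ from the additive error of the private initialization.
\item The guarantee for private local search (Theorem~\ref{thm:main}) follows from one inequality that holds for every outcome of the algorithm. This inequality separates the privacy noise from the randomness of the tree. The latter needs a standard repetition step that the original analysis lacks (Remark~\ref{rem:prob}).
\end{itemize}
The new analysis is in Appendix~\ref{app:proofs}. It uses the same classical tools as the original one, and Appendix~\ref{app:classical} recalls their proofs.

\section{Background and Setup}

Let $(U,\rho)$ be a public metric space with $n\ge16$ points and diameter $\Delta$. Let $D\subseteq U$ be the private demand set, and let $1\le k<n$. For $F\subseteq U$, put
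\[
\cost(F)=\sum_{y\in D}\rho(y,F),\qquad \rho(y,F)=\min_{x\in F}\rho(y,x).
\]

\subsection{Differential Privacy (DP)}

\begin{definition}[\citealp{dmns}]
An algorithm is \emph{$\epsilon$-DP} if adding a point to $D$, or removing one, changes the probability of every set of outputs by a factor of at most $e^\epsilon$.
\end{definition}

We use the following standard facts \citep{dr}. Privacy parameters add under adaptive composition and are preserved by post-processing. If one point changes a vector by at most $\Lambda$ in $\ell_1$ norm, then adding independent $\mathrm{Lap}(\Lambda/\epsilon)$ noise to its entries is $\epsilon$-DP. Also, $\Pr[|\mathrm{Lap}(b)|>tb]=e^{-t}$ for $t\ge0$.

\begin{lemma}[Exponential mechanism; \citealp{mt}]\label{lem:em}
From a given list of $N$ center sets, draw $F$ with probability proportional to $\exp(-\lambda\,\cost(F))$. This is $\lambda\Delta$-DP. With probability at least $1-e^{-t}$, the cost of $F$ exceeds the least cost in the list by at most $(\ln N+t)/\lambda$.
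\end{lemma}

\subsection{Metric $k$-Median and Local Search}

Let $\OPT$ be the least cost of a $k$-subset of $U$. A \emph{swap} of a $k$-set $F$ is a set $F-x+y$ with $x\in F$ and $y\in U\setminus F$.

\begin{lemma}[\citealp{arya}]\label{lem:swap}
If $|F|=k$ and $\cost(F)>5\,\OPT$, then some swap lowers the cost by at least $(\cost(F)-5\,\OPT)/k$.
\end{lemma}

\section{Initialization via Hierarchically Well-Separated Trees}

\subsection{Hierarchically Well-Separated Trees}

\begin{definition}
A \emph{$2$-HST} on $U$ is a rooted tree $H$ with leaf set $U$ and positive edge lengths. Write $\ell_v$ for the length of the edge from $v$ to its parent. Siblings must have equal lengths, and $\ell_w\le\ell_v/2$ whenever $w$ is a child of a non-root vertex $v$.
\end{definition}

A \emph{node} will mean a vertex other than the root. Let $H(v)$ be the set of leaves at or below $v$. Let $\rho^H$ be the path metric and $\cost^H$ the cost in that metric. For $x\in H(v)$ and $y\in U\setminus H(v)$,
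\begin{equation}\label{eq:tree}
\rho^H(x,y)\ge 2\ell_v,
\qquad\text{and}\qquad
\rho^H(x,y)\le 4\ell_v\ \text{ if $y$ is below the parent of $v$.}
\end{equation}
Indeed, the path from $x$ to $y$ crosses the edge above $v$ and then an edge at least as long. Also, each leaf below the parent of $v$ is within $\ell_v(1+\frac12+\cdots)=2\ell_v$ of that parent.

\begin{lemma}[\citealp{frt}]\label{lem:frt}
Let $\alpha=12(1+\ln n)$. One can sample in polynomial time a $2$-HST on $U$, with fewer than $2n$ nodes and edge lengths at most $2\Delta$, such that for all $x,y\in U$,
\[
\rho(x,y)\le\rho^H(x,y)\ \text{ always},\qquad \mathbb E\,\rho^H(x,y)\le\alpha\,\rho(x,y).
\]
\end{lemma}

In particular, $\cost\le\cost^H$, and $\mathbb E\,\cost^H(O)\le\alpha\,\OPT$ for a fixed optimal set $O$. We use this distribution, with its random radii, whenever a tree is to be built.

\subsection{HST Initialization Algorithm}

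The \emph{score} of a node is $s(v)=\ell_v\,|D\cap H(v)|$. The following search is that of \citet{fll}, written for arbitrary estimates $\hat s$ of the scores. Ties are broken in a fixed order.

\begin{algo}[HST search]\label{alg:search}
The input is $H$, $k$ and a real number $\hat s(v)$ for each node.
\begin{enumerate}
\item \textbf{Subtree search.} Start with $C_1=\emptyset$. A node is \emph{eligible} if it is neither a member of $C_1$ nor an ancestor of one. While $|C_1|<k$, add the $k-|C_1|$ eligible nodes of largest $\hat s$, and then delete every member that has a proper descendant in $C_1$.
\item \textbf{Leaf search.} From each $v\in C_1$, move repeatedly to the child of largest $\hat s$ until reaching a leaf. Output the set $C_0$ of these leaves.
\end{enumerate}
\end{algo}

At least $n-|C_1|$ leaves are eligible in each round, and a node that becomes ineligible stays so. Hence the subtree search ends, with $k$ nodes whose subtrees are disjoint. A node with no point of $C_0$ in its subtree is still eligible at the end, so it was passed over in every round. Thus
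\begin{equation}\label{eq:greedy}
H(u)\cap C_0=\emptyset\quad\Longrightarrow\quad \hat s(u)\le\hat s(v)\ \text{ for all }v\in C_1 .
\end{equation}

\subsection{Approximation Error of HST Initialization}

The next lemma is all that we need to know about the search.

\begin{lemma}[Search with inexact scores]\label{lem:main}
If $|\hat s(v)-s(v)|\le Z$ for all nodes $v$, then for every $k$-set $O\subseteq U$,
\[
\cost^H(C_0)\le 4\,\cost^H(O)+8kZ .
\]
\end{lemma}

The proof matches each maximal subtree that misses $C_0$ but meets $O$ to a subtree that the search preferred to it and that misses $O$. Taking $Z=0$ and applying Lemma~\ref{lem:frt} gives the non-private guarantee.

\begin{theorem}[Exact scores]
With $\hat s=s$, Algorithm~\ref{alg:search} is a $4$-approximation in the tree metric, and $\mathbb E\,\cost(C_0)\le4\alpha\,\OPT=O(\log n)\,\OPT$.
\end{theorem}

\section{HST Initialization with Differential Privacy}

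To make the search private, it is enough to perturb the scores.

\begin{algo}[DP-HST initialization with budget $\epsilon$]\label{alg:init}
Sample $H$ by Lemma~\ref{lem:frt}, and let $\Lambda=2\max_v\ell_v\le4\Delta$. Set $\hat s(v)=s(v)+\mathrm{Lap}(\Lambda/\epsilon)$ independently for each node, and run Algorithm~\ref{alg:search}.
\end{algo}

In the notation of \citet{fll}, $\ell_v=2^{h_v}$ and $\Lambda=2^L$, so this is their rule of adding $\mathrm{Lap}(2^{L-h_v}/\epsilon)$ to the count at $v$.

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg:init} satisfies $\epsilon$-DP.
\end{theorem}
\begin{proof}
The tree does not depend on $D$. One point changes the score vector, in $\ell_1$ norm, by the length of its path to the root, which is less than $\Lambda$.
\end{proof}

\begin{theorem}\label{thm:init}
Algorithm~\ref{alg:init} has expected cost at most $4\alpha\,\OPT+O(\epsilon^{-1}k\Delta\log n)$.
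\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:main} with $O$ optimal and $Z$ the largest absolute noise. A union bound gives $\Pr[Z>4\Delta(\ln(2n)+t)/\epsilon]\le e^{-t}$, so $\mathbb E Z=O(\epsilon^{-1}\Delta\log n)$.
\end{proof}

\noindent\textbf{DP-HST local search.}
The initial centers are passed to the private local search of \citet{glmrt}. We allow $m$ independent initializations. The case $m=1$ is the algorithm of \citet{fll}.

\begin{algo}[DP-HST local search with parameters $\epsilon,T,m$]\label{alg:ls}
To \emph{select} from a list, use Lemma~\ref{lem:em} with $\lambda=\epsilon/(4\Delta(T+1))$.
\begin{enumerate}
\item Run Algorithm~\ref{alg:init} independently $m$ times with budget $\epsilon/(2m)$. Select $F_1$ from the outputs.
\item For $i=1,\dots,T$, select $F_{i+1}$ from the swaps of $F_i$.
\item Select the output $F$ from $F_1,\dots,F_{T+1}$.
\end{enumerate}
\end{algo}

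\begin{theorem}[Main theorem]\label{thm:main}
Fix a constant $c\ge1$. Let $T=\lceil k\ln(4\alpha\ln^c n)\rceil=O(k\log\log n)$ and $1\le m\le\lceil\ln n\rceil$. Then Algorithm~\ref{alg:ls} is $\epsilon$-DP, and the bound
\[
\cost(F)\le 6\,\OPT+O\big(\epsilon^{-1}k^2\Delta\log n\log\log n\big)
\]
holds both in expectation and with probability at least $1-2n^{-c}-(\ln n)^{-cm}$. For $m=\lceil\ln n/\ln\ln n\rceil$, this probability is at least $1-3n^{-c}$.
\end{theorem}

\begin{remark}[The failure probability]\label{rem:prob}
\citet{fll} state probability $1-1/\mathrm{poly}(n)$ for $m=1$. Their proof uses a bound on the \emph{expected} initial cost (their Theorem~4.2) as a bound on the initial cost itself. Its failure probability therefore covers the privacy noise but not the tree. Our proof gives the $m=1$ statement in that same sense: the additive error holds with probability $1-2n^{-c}$, and the multiplicative error holds in expectation over the tree.

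We do not prove that a single tree gives inverse-polynomial failure probability over all randomness. For that we repeat the initialization and select privately, a standard device \citep{glmrt,lt}. Its only price is the time to build and search $m$ trees.
\end{remark}

\section{Conclusion}

The guarantee for DP-HST local search rests on two deterministic facts. On any $2$-HST, the greedy search loses a factor $4$ and $O(k)$ times the largest score error. Every $k$ swaps then shrink the excess over $5\,\OPT$ by a factor $e$, up to selection errors. So $O(k\log\log n)$ swaps absorb both the distortion of the tree and the extra noise from repeating the initialization.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:main}}

\begin{proof}
Say that a vertex $v$ \emph{meets} or \emph{misses} a set if $H(v)$ does, and write $s(A)=\sum_{v\in A}s(v)$. Let $M$ be the set of nodes that miss $C_0$ but whose parents meet it. Their leaf sets partition $U\setminus C_0$. The two parts of \eqref{eq:tree} give
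\begin{equation}\label{eq:two}
\cost^H(C_0)\le 4\,s(M),\qquad\qquad s(A)\le\tfrac12\cost^H(O),
\end{equation}
where $A$ is any family of nodes that miss $O$ and have disjoint subtrees.

Split $M$ into the nodes $M_0$ that miss $O$ and the nodes $M_1$ that meet it. The second inequality applies to $M_0$, so it remains to pay for $M_1$. Each node of $M_1$ contains its own point of $O\setminus C_0$, so
\begin{equation}\label{eq:count}
|M_1|\le|O\setminus C_0|=|C_0\setminus O| .
\end{equation}

For $x\in C_0\setminus O$, follow the leaf search from its starting node $v_x\in C_1$ down to $x$. Let $w_x$ be the first node on this path that misses $O$; it exists because the leaf $x$ misses $O$. The nodes $w_x$ have disjoint subtrees, because the $v_x$ do. Let $W$ be the set of these nodes.
\begin{itemize}
\item If $w_x\ne v_x$, then the parent of $w_x$ meets $O$, so some sibling $u_x$ of $w_x$ meets $O$. Since $x$ is the only point of $C_0$ in $H(v_x)$, we have $u_x\in M_1$. The leaf search preferred $w_x$, so $\hat s(u_x)\le\hat s(w_x)$.
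\item If $w_x=v_x$, then $\hat s(u)\le\hat s(w_x)$ for \emph{every} $u\in M_1$, by \eqref{eq:greedy}.
\end{itemize}
Match each $w_x$ of the first kind to $u_x$. These $u_x$ are distinct, since they lie below different members of $C_1$. By \eqref{eq:count}, there are enough nodes of the second kind to match the rest of $M_1$.

Each $u\in M_1$ now has its own partner $w\in W$ with $\hat s(u)\le\hat s(w)$, and hence $s(u)\le s(w)+2Z$. Applying \eqref{eq:two} to $M_0$ and to $W$,
\[
\cost^H(C_0)\le 4\big(s(M_0)+s(W)+2kZ\big)\le 4\,\cost^H(O)+8kZ.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Theorem~\ref{thm:priv} and Lemma~\ref{lem:em}, the total privacy budget is $\epsilon/2+(T+2)\lambda\Delta\le\epsilon$.

Fix an optimal set $O$, and let $H_1,\dots,H_m$ be the trees. Define three random variables:
\begin{itemize}
\item $X=\min_j\cost^{H_j}(O)$;
\item $Z$, the largest absolute Laplace noise in any of the trees;
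\item $\eta$, the largest amount by which any of the $T+2$ selections exceeds the least cost in its list.
\end{itemize}
Lemma~\ref{lem:main} gives $\cost(F_1)\le4X+8kZ+\eta$.

Next we use the contraction argument of \citet{glmrt}. Put $g_i=\cost(F_i)-5\,\OPT$ and $\delta=e^{-T/k}\le1/(4\alpha\ln^c n)$. Whenever $g_i>0$, Lemma~\ref{lem:swap} gives $g_{i+1}\le(1-1/k)g_i+\eta$. So either some $g_i\le0$, or $g_{T+1}\le\delta\,\cost(F_1)+k\eta$. The last selection adds at most $\eta$. Hence, for every outcome,
\begin{equation}\label{eq:master}
\cost(F)\le5\,\OPT+4\delta X+R,\qquad R=8k\delta Z+(k+2)\eta .
\end{equation}

\emph{The trees.} By Lemma~\ref{lem:frt}, $\mathbb E[4\delta\,\cost^{H_j}(O)]\le\OPT/\ln^c n$ for each $j$. Thus $\mathbb E[4\delta X]\le\OPT$. Markov's inequality and independence give $\Pr[4\delta X>\OPT]\le(\ln n)^{-cm}$. (If $\OPT=0$, then $X=0$.)

\emph{The noise.} There are fewer than $2nm$ Laplace variables, each of scale at most $8m\Delta/\epsilon$. Each selection is from a list of length at most $N=\max\{n^2,T+1\}$. By union bounds, for every $t\ge0$, with probability at least $1-2e^{-t}$,
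\[
Z\le\frac{8m\Delta}{\epsilon}\big(\ln(2nm)+t\big),
\qquad
\eta\le\frac{4\Delta(T+1)}{\epsilon}\big(\ln((T+2)N)+t\big).
\]
Since $\delta m\le1$, these bounds give $R=O(\epsilon^{-1}kT\Delta(\log n+t))$. Taking $t=c\ln n$ shows that $R=O(\epsilon^{-1}kT\Delta\log n)$ with probability at least $1-2n^{-c}$. Integrating over $t$ gives the same bound on $\mathbb E R$. Substituting into \eqref{eq:master}, with $T=O(k\log\log n)$, proves the theorem.
\end{proof}

\section{Proofs of the Classical Lemmas}\label{app:classical}

Nothing in this appendix is new.

\subsection{Proof of Lemma~\ref{lem:em}}

\begin{proof}
Adding a demand point multiplies every weight, and hence their sum, by a factor in $[e^{-\lambda\Delta},1]$. So each probability changes by a factor of at most $e^{\lambda\Delta}$. An entry whose cost exceeds the minimum by more than $(\ln N+t)/\lambda$ is drawn with probability at most $e^{-t}/N$.
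\end{proof}

\subsection{Proof of Lemma~\ref{lem:swap}}

\begin{proof}
We follow \citet{gt}. Let $O$ be optimal, let $o_y\in O$ be nearest to $y\in D$, and let $\phi(o)\in F$ be nearest to $o\in O$. Choose $x_o\in F$ for each $o\in O$ as follows. If $o$ is the only preimage of $\phi(o)$, take $x_o=\phi(o)$. The other $q$ points of $O$ have at most $q/2$ images, so at least $q/2$ points of $F$ have no preimage. Use these points for the remaining $x_o$, each at most twice. In all cases $\phi^{-1}(x_o)\subseteq\{o\}$.

In $F-x_o+o$, send every $y$ with $o_y=o$ to $o$. Send every other $y$ that was served by $x_o$ to $\phi(o_y)\ne x_o$. Its new distance is at most $\rho(y,O)+\rho(o_y,F)\le\rho(y,F)+2\rho(y,O)$. Summing over $o$,
\[
\sum_{o\in O}\big(\cost(F-x_o+o)-\cost(F)\big)\le\OPT-\cost(F)+4\,\OPT .
\]
Some term is therefore at most $-(\cost(F)-5\,\OPT)/k$. That term is negative, so $o\notin F$, and it comes from a swap.
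\end{proof}

\subsection{Proof of Lemma~\ref{lem:frt}}

\begin{proof}
We follow \citet{frt}. Choose a uniformly random order of $U$ and an independent uniform $\theta\in[0,1)$. For $i\ge0$, let $r_i=2^{\theta-i}\Delta$, and let $p_i(x)$ be the first point in the order within distance $r_i$ of $x$. Note that $p_0$ is constant.

The vertices at depth $i$ are the classes of points that agree on $p_0,\dots,p_i$, and we stop when all classes are singletons. Give the edges above depth $i\ge1$ length $2r_i\le2\Delta$, and contract every edge that leads to an only child. The result is a $2$-HST with fewer than $2n$ nodes. If $i$ is the least index with $p_i(x)\ne p_i(y)$, then \eqref{eq:tree} gives
\[
\rho(x,y)\le2r_{i-1}=4r_i\le\rho^H(x,y)\le8r_i .
\]

List $U$ as $z_1,\dots,z_n$ so that $a_j=\rho(z_j,\{x,y\})$ is nondecreasing. Suppose that $p_i(x)\ne p_i(y)$, and let $z_j$ be the earlier of these two points in the random order. It is within $r_i$ of exactly one of $x$ and $y$, so $a_j\le r_i<a_j+\rho(x,y)$. It also precedes $z_1,\dots,z_{j-1}$, an event that has probability $1/j$ and is independent of $\theta$. The variables $r_i$ have density $1/(r\ln2)$ on disjoint intervals. Therefore
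\[
\mathbb E\,\rho^H(x,y)\le\sum_{j=1}^n\frac1j\int_{a_j}^{a_j+\rho(x,y)}\frac{8r}{r\ln2}\,dr\le12(1+\ln n)\,\rho(x,y).\qedhere
\]
\end{proof}

\end{document}
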